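# A SHORT PROOF OF THE REDUNDANCY BOUND FOR GENERAL PIECEWISE STATIONARY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the Shamir–Costello lower bound on the redundancy of universal codes for piecewise stationary sources. The assumptions are theirs: a finite alphabet, a $k$-dimensional family of stationary sources that satisfies their estimability condition, and any number $c=o(n)$ of transitions in a string of length $n$. Let $m=n/(c+1)$. For fixed $0<\varepsilon<1$ and large $m$, the expected length of any uniquely decipherable code exceeds the entropy by at least $(1-\varepsilon)(k(c+1)/2+c)\log m$ bits, for all sources outside a set of uniform measure at most $m^{-\varepsilon/16}$. The proof counts the individual parameters and transitions that the data reveal, and never requires the whole source to be identified. One argument therefore covers all growth rates of $c$, without grids, error-correcting codes or the redundancy-capacity theorem. The minimax and maximin bounds follow.

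**Index Terms:** Universal coding, piecewise stationary source, redundancy, lower bound for most sources, Kraft's inequality.

## 1. Introduction

A piecewise stationary source (PSS) produces a string of $n$ letters in $q=c+1$ stationary segments, each governed by its own $k$-dimensional parameter. An encoder that knows neither these parameters nor the $c$ transition times must spend more than the entropy. The excess per letter of a code with length function $L$ on a source $\psi$ is the redundancy $R_n(L,\psi)$.

Lower bounds on redundancy come in several strengths. The minimax and maximin bounds of Davisson [1] concern the worst source and the worst prior. Rissanen [9] proved a stronger kind of statement for stationary parametric families: no code can pay appreciably less than $\frac12\log n$ bits per parameter, except on a vanishing fraction of the sources. Merhav and Feder [8] obtained such statements for general classes in terms of channel capacity.

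Merhav [7] extended Rissanen's bound to PSS's with a fixed number of transitions, each of which costs a further $\log n$ bits. Sequential codes for memoryless PSS's were developed by Willems [12] and by Shamir and Merhav [11], among others. Shamir and Costello [10, Theorem 4.2] then treated every $c=o(n)$. Under the regularity condition recalled in Section 4.1, they proved that every code satisfies

$$
R_n(L,\psi)\ \ge\ (1-\varepsilon)\left(\frac{kq}{2}+c\right)\frac{\log m}{n},
\qquad m=\frac nq, \tag{1.1}
$$

outside a set of sources of vanishing uniform measure. The first-order term is achievable for memoryless sources [11]. A related recent bound of Gafni, Iyengar and Zeevi [6] concerns the tracking of a piecewise constant mean under squared loss. It is a minimax bound up to a constant factor, and does not imply (1.1).

The proof in [10] is the only earlier proof of the general theorem known to us. It constructs random sets of sources whose members can be identified exactly from the data, and applies the random coding theorem of [8]. Exact identification is costly, because all segments and transitions must be decided correctly at once. The numbers of short segments and small transitions are first controlled in two ranges of $c$. A seven-step construction of random grids then holds the troublesome coordinates fixed while preserving the uniform prior. Finally, when $q$ exceeds every power of $m$, the union bound on the error fails, and Gilbert–Varshamov codes over finite fields and their random cosets are used to repair it.

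In this paper, exact identification is replaced by partial credit. We extract from the data a list of at most $n/M$ candidate transition times, where $M$ is a power of $m$ with exponent slightly below $1$. A source scores $1$ for each of its transitions on the list. It also scores $k/2$ for each segment whose parameter is within $M^{-1/2}$ of the estimate from that segment. The true source obtains nearly the full score $kq/2+c$ on average, whereas a source drawn independently of the data rarely obtains a high score. Kraft's inequality converts each unit of score into about $\log M$ bits of redundancy. A short segment or a missed transition loses only its own share, so linearity of expectation suffices however large $q$ is.

Several ingredients have earlier sources. The passage from estimation to coding is Rissanen's [9]. The use of short windows to locate transitions, and the separate treatment of short segments and small transitions, come from [7] and [10]. Lemma 3.1 is a variant of the general-prior converse of Feder and Merhav [5], and similar exponential-moment arguments appear in Zhang [13]. Duchi and Wainwright [2] use volume bounds to avoid packing sets. Comparing adjacent windows is the moving-sum method of change-point analysis (see [3]), and settling for a list goes back to Elias [4]. Our contribution is the additive score and the resulting proof of (1.1).

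Section 2 fixes the notation, and Section 3 relates redundancy to an expected score. Section 4 proves the bound for most sources, using no result from the works above, and then deduces its other forms.

## 2. Notation and Definitions

Logarithms have base $2$, $\|\cdot\|$ is the Euclidean norm, $x_i^j=(x_i,\dots,x_j)$, and $x^n=x_1^n$. Let $\{p_\theta:\theta\in\Theta\}$ be a family of stationary sources over a finite alphabet $\Sigma$, with string probabilities measurable in $\theta$. As in [10], $\Theta\subset[0,1]^k$ is compact, $k\ge1$, and the volume of $\Theta$ is $1/K>0$.

A PSS with $c$ transitions is a pair $\psi=(\boldsymbol\theta,\mathbf t)$. Here $\boldsymbol\theta=(\theta_1,\dots,\theta_q)\in\Theta^q$, and the transition path $\mathbf t=(t_1,\dots,t_c)$ consists of integers with

$$0=t_0<t_1<\dots<t_c<t_q=n .$$

Under $P_\psi$, the segments $X_{t_{i-1}+1}^{t_i}$ are independent, and the $i$th has law $p_{\theta_i}$. The class of these sources is $\Lambda_c$. The mean segment length is $m=n/q$, so $c=o(n)$ is equivalent to $m\to\infty$.

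Under the *uniform prior* $\mu$ on $\Lambda_c$, the variables $\theta_1,\dots,\theta_q,\mathbf t$ are independent, each $\theta_i$ is uniform on $\Theta$, and $\mathbf t$ is uniform on the $\binom{n-1}{c}$ paths. We write $E_\psi$ for expectation under $P_\psi$. The symbol $\Pr$ refers to drawing $\psi$ from $\mu$ and then $X^n$ from $P_\psi$.

A *length function* is any map $L:\Sigma^n\to[0,\infty)$ that satisfies Kraft's inequality $\sum_{x^n}2^{-L(x^n)}\le1$. This includes the lengths of every uniquely decipherable code. The function $L$ may depend on $n$ and $c$. Its redundancy is

$$
R_n(L,\psi)=\frac1n\,E_\psi\big[L(X^n)+\log P_\psi(X^n)\big]\ \ge\ 0. \tag{2.1}
$$

## 3. Redundancy and Expected Score

Think of $S(\psi,x^n)$ as a measure of agreement between a source and a string. If no string agrees well with many sources, then the expected agreement is essentially a lower bound on the redundancy of most sources.

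**Lemma 3.1.** *Let $S$ be bounded and measurable, with $\int 2^{S(\psi,x^n)}\,\mu(d\psi)\le\Gamma$ for every $x^n$. Then, for every length function $L$ and every real $u$,*

$$
\mu\big\{\psi:\ nR_n(L,\psi)\le E_\psi S(\psi,X^n)-u\big\}\ \le\ \Gamma\,2^{-u}. \tag{3.1}
$$

*Proof.* By (2.1) and Jensen's inequality,

$$
2^{E_\psi S(\psi,X^n)-nR_n(L,\psi)}
\ \le\ E_\psi\!\left[\frac{2^{S(\psi,X^n)-L(X^n)}}{P_\psi(X^n)}\right]
\ \le\ \sum_{x^n}2^{-L(x^n)}\,2^{S(\psi,x^n)} .
$$

By the hypothesis and Kraft's inequality, the $\mu$-integral of the right side is at most $\Gamma$. Markov's inequality gives (3.1). ∎

## 4. The Lower Bound

### 4.1. The Regularity Condition

We assume the regularity condition of [10, Section 4.1].

**Condition A.** *There is an estimator $f$, mapping finite strings to $\mathbb R^k$, such that for any fixed $r>0$, $0<\alpha<1$ and $1\le\lambda\le2$, all sufficiently large $l$ satisfy*

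$$
\sup_{\theta\in\Theta}\ p_\theta\Big(\|f(X^l)-\theta\|>\tfrac{\lambda}{2}\,l^{-(1-\alpha)/2}\Big)\ \le\ l^{-r\alpha}. \tag{4.1}
$$

For example, for memoryless sources on $k+1$ letters, let $f$ give the relative frequencies of the first $k$ letters. Hoeffding's inequality then bounds the left side by $2k\exp(-\lambda^2l^\alpha/(2k))$.

We need only one instance of the condition. Fix $0<\xi<1$ and take $\alpha=\xi$ and $r=\xi^{-2}$, so that $l^{-r\alpha}\le1/m$ whenever $l\ge m^\xi$. By stationarity, once $m$ is large, every window $Y$ of $l\ge m^\xi$ consecutive letters inside the $i$th segment of $\psi$ satisfies

$$
P_\psi\Big(\|f(Y)-\theta_i\|>l^{-(1-\xi)/2}\Big)\ \le\ \frac1m. \tag{4.2}
$$

### 4.2. The Bound for Most Sources

The following is Theorem 4.2 of [10], with an explicit bound on the exceptional set.

**Theorem 4.1.** *Assume Condition A, and let $0<\varepsilon<1$. There is an $m_0$, depending only on $\varepsilon$ and the family $\{p_\theta\}$, with the following property. Whenever $m=n/(c+1)\ge m_0$, every length function $L$ satisfies (1.1) for all $\psi\in\Lambda_c$ outside a set $B$ with*

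$$\mu(B)\le m^{-\varepsilon/16}.$$

*In particular, $\mu(B)\to0$ as $n\to\infty$ if $c=o(n)$.*

*Proof.* Put

$$
\xi=\frac\varepsilon4,\qquad M=m^{1-2\xi},\qquad b=\lceil m^{\xi}\rceil,\qquad \eta=b^{-(1-\xi)/2},\qquad d=\frac{kq}{2}+c .
$$

Take $m\ge2$ large enough for (4.2). A window of length $b$ inside a segment then estimates its parameter to within $\eta$, except with probability at most $1/m$.

Call a time $s\in\{b,\dots,n-b\}$ an *alarm* of $x^n$ if

$$\big\|f(x_{s-b+1}^{s})-f(x_{s+1}^{s+b})\big\|>2\eta .$$

Let the list $J(x^n)$ consist of the first $\lfloor n/M\rfloor$ alarms, or of all of them if there are fewer. The list depends on the string alone. Define the indicators

$$
U_i=\mathbf 1\Big\{\big\|f(x_{t_{i-1}+1}^{t_i})-\theta_i\big\|\le M^{-1/2}\Big\},
\qquad
V_j=\mathbf 1\big\{t_j\in J(x^n)\big\},
$$

and the score

$$
Z(\psi,x^n)=\frac k2\sum_{i=1}^{q}U_i+\sum_{j=1}^{c}V_j\ \in\ [0,d].
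$$

*Step 1: A source independent of the data scores little.* We show that, for every $x^n$,

$$
\int M^{Z(\psi,x^n)}\,\mu(d\psi)\ \le\ \kappa^q,\qquad \kappa=4(1+2^kK). \tag{4.3}
$$

Fix $x^n$ and $\mathbf t$. Each $U_i$ then depends only on $\theta_i$, and equals $1$ with prior probability at most $K(2M^{-1/2})^k$. The average of $\prod_iM^{kU_i/2}$ over $\boldsymbol\theta$ is therefore at most $(1+2^kK)^q$.

It remains to average $\prod_j M^{V_j}=\prod_jv(t_j)$ over $\mathbf t$, where $v(s)=M$ for $s\in J(x^n)$ and $v(s)=1$ otherwise. We have $\sum_{s=1}^{n-1}v(s)\le2n$, and each path occurs $c!$ times in the expansion of $(\sum_sv(s))^c$. Since $c\le n/2$,

$$
\binom{n-1}{c}^{-1}\sum_{\mathbf t}\prod_{j=1}^{c}v(t_j)\ \le\ \frac{(2n)^c}{(n-1)(n-2)\cdots(n-c)}\ \le\ 4^c .
$$

This proves (4.3).

*Step 2: The true source scores almost fully.* We show that, for every $i$ and $j$,

$$
\Pr(U_i=0)\le\delta,\qquad \Pr(V_j=0)\le\delta,\qquad\text{where }\ \delta=12m^{-\xi}+K(8\eta)^k. \tag{4.4}
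$$

Call a segment *short* if its length is less than $m^{1-\xi}$, and *long* otherwise. If $c=0$, the only segment is long. If $c\ge1$, each of the times $1,\dots,n-1$ is a transition with probability $c/(n-1)\le1/m$, so the first segment is short with probability at most $m^{-\xi}$. The same holds for every segment, because the vector of lengths is uniform on the compositions of $n$ into $q$ positive parts, and is thus exchangeable.

A long segment has length $l\ge b$, and

$$l^{-(1-\xi)/2}\le m^{-(1-\xi)^2/2}\le M^{-1/2}.$$

Hence (4.2) gives $\Pr(U_i=0)\le m^{-\xi}+1/m\le\delta$.

Next we count the alarms under a fixed $P_\psi$. At most $2bc$ times lie at distance less than $b$ from a transition. At any other time in $\{b,\dots,n-b\}$, both windows lie in one segment, so by (4.2) an alarm has probability at most $2/m$. The expected number of alarms is therefore at most $2bc+2q\le4bq$.

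By the triangle inequality, $t_j$ is an alarm and belongs to $J(X^n)$ unless one of the following events occurs.

1. Segment $j$ or segment $j+1$ is short. This has probability at most $2m^{-\xi}$.
2. $\|\theta_j-\theta_{j+1}\|\le4\eta$. This has probability at most $K(8\eta)^k$.
3. Both segments are long, but one of the two window estimates at $t_j$ errs by more than $\eta$. By (4.2), this has probability at most $2/m$.
4. There are more than $n/M$ alarms. By Markov's inequality, this has probability at most $4bqM/n=4bm^{-2\xi}\le8m^{-\xi}$.

These four bounds sum to at most $\delta$, which proves (4.4).

*Step 3: Conclusion.* By (4.4) and linearity of expectation, the nonnegative function $d-E_\psi Z(\psi,X^n)$ has $\mu$-integral at most $\delta d$. So, outside a set of measure at most $\delta/\xi$,

$$E_\psi Z(\psi,X^n)\ \ge\ (1-\xi)d .$$

Now apply Lemma 3.1 with $S=Z\log M$, $\Gamma=\kappa^q$ and $u=\xi d\log m$. Outside a second set, of measure at most $\kappa^qm^{-\xi d}$,

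$$nR_n(L,\psi)\ >\ E_\psi Z(\psi,X^n)\,\log M-\xi d\log m .$$

Let $B$ be the union of the two sets. For $\psi\notin B$,

$$
nR_n(L,\psi)\ >\ \big[(1-\xi)(1-2\xi)-\xi\big]\,d\log m\ \ge\ (1-\varepsilon)\,d\log m ,
$$

which is (1.1). Finally, $d\ge q/2$, and $\eta\le m^{-3\xi/8}$ because $\xi<1/4$. Hence, as $m\to\infty$,

$$
\mu(B)\ \le\ \frac\delta\xi+\big(\kappa\,m^{-\xi/2}\big)^q\ =\ O\big(m^{-3\xi/8}\big),
$$

uniformly in $q$ and $L$. For all sufficiently large $m$, this is at most $m^{-\xi/4}=m^{-\varepsilon/16}$. ∎

### 4.3. The Minimax Lower Bound

The other forms of the bound, proved by a separate construction in [10, Theorem 4.1], now follow. The minimax and maximin redundancies are

$$
R_n^+=\inf_L\,\sup_{\psi\in\Lambda_c}R_n(L,\psi),\qquad
R_n^-=\sup_w\,\inf_L\int R_n(L,\psi)\,w(d\psi),
$$

where $w$ ranges over the priors on $\Lambda_c$. Let $C_n=\sup_wI_w(\psi;X^n)$ be the capacity of the channel from $\psi\in\Lambda_c$ to $X^n$.

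Two published facts are used, and only for the second assertion below. First, $C_n=nR_n^-$ [1]. Second, if the prior $w^*$ achieves $C_n$, then by [8], for every $L$ and every $\gamma>0$,

$$
w^*\big\{\psi:\ nR_n(L,\psi)<(1-\gamma)C_n\big\}\ \le\ e\,2^{-\gamma C_n}. \tag{4.5}
$$

**Corollary 4.2.** *Assume Condition A, and let $0<\varepsilon<1$ and $c=o(n)$. For large $n$, both $R_n^+$ and $R_n^-$ are at least the right side of (1.1). Moreover, under a capacity-achieving prior, the probability of the sources that violate (1.1) tends to zero, uniformly in $L$.*

*Proof.* Redundancy is nonnegative, so Theorem 4.1 with $\varepsilon/4$ in place of $\varepsilon$ gives, for large $m$,

$$
nR_n^+\ \ge\ nR_n^-\ \ge\ \inf_L\int nR_n(L,\psi)\,\mu(d\psi)\ \ge\ \big(1-m^{-\varepsilon/64}\big)\Big(1-\frac\varepsilon4\Big)d\log m\ \ge\ \Big(1-\frac\varepsilon2\Big)d\log m .
$$

This proves the first assertion, and shows that $C_n\to\infty$. The second assertion follows from (4.5) with $\gamma=\varepsilon/2$, since $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

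## 5. Summary and Conclusions

We proved the Shamir–Costello bound for most sources under its original hypotheses, Condition A and $c=o(n)$, and deduced its minimax, maximin and capacity-prior forms. The argument rests on two estimates for one score: its exponential moment under the prior, and its mean under the true source. Neither estimate requires all the local decisions to be correct together, so the growth rate of the number of transitions never enters. The measure of the exceptional set is at most a negative power of the mean segment length, uniformly in the code and in the number of transitions.

## References

[1] L. D. Davisson, *Universal noiseless coding*, IEEE Trans. Inform. Theory, 19 (1973), pp. 783–795.

[2] J. C. Duchi and M. J. Wainwright, *Distance-based and continuum Fano inequalities with applications to statistical estimation*, arXiv:1311.2669, 2013.

[3] B. Eichinger and C. Kirch, *A MOSUM procedure for the estimation of multiple random change points*, Bernoulli, 24 (2018), pp. 526–564.

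[4] P. Elias, *List decoding for noisy channels*, Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

[5] M. Feder and N. Merhav, *Hierarchical universal coding*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1354–1364.

[6] T. Gafni, G. Iyengar and A. Zeevi, *The cost of learning under multiple change points*, arXiv:2602.11406, 2026.

[7] N. Merhav, *On the minimum description length principle for sources with piecewise constant parameters*, IEEE Trans. Inform. Theory, 39 (1993), pp. 1962–1967.

[8] N. Merhav and M. Feder, *A strong version of the redundancy-capacity theorem of universal coding*, IEEE Trans. Inform. Theory, 41 (1995), pp. 714–722.

[9] J. Rissanen, *Universal coding, information, prediction, and estimation*, IEEE Trans. Inform. Theory, 30 (1984), pp. 629–636.

[10] G. I. Shamir and D. J. Costello, Jr., *On the redundancy of universal lossless coding for general piecewise stationary sources*, Communications in Information and Systems, 1 (2001), pp. 305–332.

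[11] G. I. Shamir and N. Merhav, *Low-complexity sequential lossless coding for piecewise-stationary memoryless sources*, IEEE Trans. Inform. Theory, 45 (1999), pp. 1498–1519.

[12] F. M. J. Willems, *Coding for a binary independent piecewise-identically-distributed source*, IEEE Trans. Inform. Theory, 42 (1996), pp. 2210–2217.

[13] T. Zhang, *Information-theoretic upper and lower bounds for statistical estimation*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1307–1321.
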